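# The Deletion Threshold at Which Streaming Algorithms Become Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm that tolerates enough deletions can be replaced by a linear sketch, while one that faces few deletions can be exponentially smaller than any linear sketch. For problems on sets, we determine up to polylogarithmic factors how many deletions are enough.

Consider any problem whose inputs are vectors in $\{0,1\}^n$ with at most $w$ ones. Suppose a one-pass randomized algorithm solves it with $S$ bits on all strict turnstile streams of at most $wS\cdot\mathrm{polylog}(wS)$ unit updates. We show that the problem has a non-uniform linear sketch of $\mathrm{poly}(S,\log w)$ bits with nearly the same error. Neither bound depends on $n$. The best previous general reduction for randomized algorithms needs streams whose length is a large polynomial in $n$.

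For arbitrary nonnegative integer inputs, split among $k$ players with total norm at most $w$, streams of length $wS\cdot\mathrm{polylog}(kwS)$ yield a simultaneous protocol with $O(S\log(kwS))$ bits per player.

The length is nearly optimal in both results. We give a problem on sets that needs $\Omega(w^{1/6})$ bits to sketch, but only $O(\alpha\log w)$ bits on strict streams of length $\alpha w$, for all $\alpha$ up to a fixed power of $w$.

# 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ from zero by updates $\pm e_j$. It is *strict* if no coordinate ever becomes negative. An algorithm reads the stream once and then answers a question about $x$. The usual way to cope with deletions is to store a linear sketch $Ax$. Building on Ganguly [6], Li, Nguyễn and Woodruff [15] proved that this is essentially the only way, and Ai, Hu, Li and Woodruff [1] extended their theorem to strict streams.

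These reductions run the algorithm on streams of at least doubly exponential length. Hosseini, Lovett and Yaroslavtsev [8] brought the length down to about $n^2$ for updates modulo 2. Over the integers, Jiang, Liu and Yu [11] recently showed that a sufficiently large polynomial length suffices.

Some assumption on the length is necessary. Suppose that inputs have $\ell_1$ norm at most $w$ and streams have length at most $\alpha w$. When the norm is $\Theta(w)$, this is the bounded-deletion model of Jayaram and Woodruff [10]. Kallaugher and Price [14] gave an $O(\alpha^2\log w)$-bit algorithm for counting triangles in bounded-degree graphs with $\Theta(w)$ triangles, whereas linear sketches need $\Omega(w^{1/3})$ bits [13]. They also proved an equivalence on short streams, but for deterministic algorithms computing total functions. Without deletions, related simulations and separations appear in Feldman et al. [5].

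Thus linear sketches are universal when $\alpha$ is a large polynomial, and are not when $\alpha$ is constant. Where does the change occur?

**Our Contributions:** We show that it occurs when $\alpha$ reaches the *memory of the algorithm*. For any problem on sets of size at most $w$, an $S$-bit randomized algorithm for strict streams of length $\tilde O(wS)$ yields a linear sketch of $\mathrm{poly}(S,\log w)$ bits (Theorem 11). The problem may be any relation, so promise and approximation problems are included. In particular, a polylogarithmic-space algorithm that tolerates a large enough polylogarithmic $\alpha$ can be replaced by a polylogarithmic linear sketch.

Conversely, we give a problem on sets with an $O(\alpha\log w)$-bit algorithm on strict streams, for every $\alpha$ up to a fixed power of $w$, and with no sketch of $o(w^{1/6})$ bits (Theorem 12). So the length cannot be lowered to $o(wS/\log w)$, whatever polynomial loss in space is allowed.

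Theorem 11 has three restrictions. Its sketch has $\tilde O(S^{21})$ bits, whereas the reductions for long streams nearly preserve space. The final vector must be binary. Intermediate multiplicities may exceed one, which cannot be avoided in general [14].

*Communication Complexity:* A main application of [15] is that streaming lower bounds follow from lower bounds for simultaneous protocols. For this purpose we remove the first two restrictions. Streams of length $\tilde O(wS)$ give protocols with $\tilde O(S)$ bits per player, for any number of players holding integer vectors of total norm at most $w$ (Theorem 6). Hence a simultaneous lower bound of $C$ bits per player implies a space lower bound of
$$\tilde\Omega(\min\{\alpha,C\})$$
on streams of length $\alpha w$, at slightly smaller error. By Theorem 12, the linear dependence on $\alpha$ is best possible.

*Non-uniformity.* As in [15], we prove that the matrices and decoders exist, and do not bound the cost of computing them. Newman's argument [16] reduces the seed of the sketch to $O(\log(w\log n))$ bits at a small additional error.

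**Our Techniques:** An $S$-bit algorithm cannot remember where a typical one among many more than $S$ random blocks of updates was placed. We use this to attach to each vector a distribution on states that barely depends on how the vector was presented. This is an approximate form of the path independence in [6, 15]. Each use of it costs a $1/\mathrm{polylog}$ error, so we cannot process the input one coordinate at a time. It also applies only to vectors that are independent of the algorithm's coins.

Section 3 deals with both limitations. The stream has two places for input, so two vectors can be compared even when they are coupled through the coins. A decoupling argument then passes from independent pieces to correlated pieces in logarithmically many steps. This already gives the simultaneous protocols.

Section 4 makes the messages linear. On very small random parts of the input we can afford enough noise for Fourier analysis. This produces approximate characters, which we correct by a linearity test that queries only short vectors on average. The test is related to direct sum testing [4], and combines the product test [7] with Hyers' doubling argument [9]. After the characters are factored out, what remains has low degree. We show that it is nearly additive on small pieces, because a non-additive part would give a cheap one-way protocol for many inner products.

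# 2 Preliminaries

**Notation.** For a vector $y$, let $|y|$ be the vector of absolute values. For $a\in\mathbb Z^m$ and a tuple of vectors $P=(p_1,\dots,p_m)$, let $a\cdot P=\sum_i a_ip_i$.

Fix $w\ge2$, $S\ge1$, and a parameter $\epsilon\in(0,1/4)$ to be chosen later. Put $\lambda=\log(wS/\epsilon)$. We write $A\lesssim B$ if $A\le\lambda^{O(1)}B$, with an absolute constant in the exponent. For random vectors in a Hilbert space,
$$u\approx v\quad\text{means}\quad \mathbb E\|u-v\|^2\lesssim\epsilon .$$
We may chain $\lambda^{O(1)}$ such relations. The notation $\tilde O$ hides powers of $\log(wS)$ and the dependence on a constant $\delta>0$. When there are $k$ players, $wS$ is replaced by $kwS$ inside these logarithms.

**Stream Automata and Sketches.** A *problem* assigns a set of valid answers to each $x$ in a finite set $X\subseteq\mathbb Z_{\ge0}^n$. An *$S$-bit algorithm* is a distribution on deterministic automata with $2^S$ states. Its randomness is free, and its behavior on streams outside its guarantee is arbitrary. Transitions that depend on time are covered by adding a step counter to the state.

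A *linear sketch* is a distribution on pairs consisting of a matrix $A\in\mathbb Z_q^{r\times n}$ and a function that decodes $Ax\bmod q$. Its size is $r\log q$ bits. Errors are worst-case over inputs.

**Hellinger Distance.** For a finite measure $\mu$ on a countable set, regard $\sqrt\mu$ as a vector in $\ell_2$. The distance $\|\sqrt\mu-\sqrt\nu\|$ does not increase under a Markov kernel. For probability measures it is an upper bound on total variation distance.

**Lemma 1.** *Let $b_1,\dots,b_K$ be independent fair bits, independent of $V$, and let $Z$ take at most $2^C$ values. Let $\mu_i^0,\mu_i^1$ be the laws of $(V,Z)$ given $b_i=0$ and $b_i=1$. Then $\sum_i\|\sqrt{\mu_i^0}-\sqrt{\mu_i^1}\|^2\le2C$. The same holds for the laws of $(V,b_{<i},Z)$.*

*Proof.* The $i$-th term is at most $2I(b_i;Z\mid V,b_{<i})$ by [2]. Apply the chain rule. □

**Product Spaces.** A Hilbert-valued function of independent variables has an orthogonal Efron–Stein decomposition $f=\sum_Tf_T$; see [17]. Resampling the variables in a set $I$ changes $f$ by $2\sum_{T\cap I\ne\emptyset}\|f_T\|^2$ in mean square. The Efron–Stein inequality bounds the variance of $f$ by the sum of its expected variances in each variable alone.

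**Theorem 2** (Harrow and Montanaro [7]). *Let $f$ be a unit vector in a tensor product of finite-dimensional Hilbert spaces. For a uniformly random set $I$ of factors, let $\mathrm{Swap}_I$ exchange these factors between two copies of the space. If $\mathbb E_I\|f\otimes f-\mathrm{Swap}_I(f\otimes f)\|^2\le\eta$, then $f$ has squared distance $O(\eta)$ from a product vector. The implied constant is absolute.*

# 3 Randomized Stream Automata on Short Streams

A *test measure* is a finite measure $\Gamma$ of mass $|\Gamma|\ge1$ on pairs $(y,c)$ of integer vectors. Its *cost* is $\int(\|y\|_1+\|c\|_1)\,d\Gamma$. The next theorem contains everything we need about automata. In it, $W_j(y,\tilde y)$ describes a run with left input $y$ and right input $\tilde y$, after $j$ rounds of forgetting. The proof is in Appendix A.

**Theorem 3.** *Given $\Gamma$ and $J\ge1$, there is for each $x\ge0$ a random strict stream $\mathrm{str}(x)$ with sum $x$ and expected length $\|x\|_1+O(JS\,\mathrm{cost}(\Gamma)/\epsilon)$, with the following property.*

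*For every automaton with $2^S$ states there is a random variable $\kappa$, jointly distributed with the stream, whose law does not depend on $x$. For each value of $\kappa$ there are unit vectors $W_j(y,\tilde y)$ for $0\le j\le J$, unit vectors $M(i,y)$, a map $s:\mathbb Z^n\to[2^S]$, and a function $\mathrm{err}\ge0$. They satisfy $\mathbb E_\kappa\int\mathrm{err}^2\,d\Gamma=O(J\epsilon)$ and, with $\Psi(y)=W_0(y,0)$:*

1. *For every $z\in\mathbb Z^n$, $\ \mathbb E_\kappa\int\|\Psi(y+c+z)-M(s(c),y+z)\|^2\,d\Gamma(y,c)=O(\epsilon)$.*
2. *$\|W_0(y,c)-\Psi(y+c)\|\le\mathrm{err}(y,c)$.*
3. *For $j\ge1$, the distance $\|W_j(y_1+c,\tilde y_1+\tilde c)-W_j(y_2+c,\tilde y_2+\tilde c)\|$ is at most*
$$\|W_{j-1}(y_1,\tilde y_1)-W_{j-1}(y_2,\tilde y_2)\|+\sum_{i=1,2}\big[\mathrm{err}(0,c)+\mathrm{err}(y_i,c)+\mathrm{err}(0,y_i+c)+\mathrm{err}(\tilde y_i,\tilde c)\big].$$
4. *From $\kappa$ and $x'$ one can sample an answer whose law is, for every $x\ge0$, within total variation distance $\|W_J(x,0)-W_J(0,x')\|$ of the law of the automaton's answer on $\mathrm{str}(x)$ given $\kappa$.*

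Fix an input distribution $\mathcal D$ and an automaton. From now on expectations include $\kappa$. Call a random object *oblivious* if its law given the automaton and $\kappa$ depends only on $\mathcal D$ and the numerical parameters.

We take $\Gamma$ to be a sum of $\lambda^{O(1)}$ measures, each of cost $\lesssim w$, which we name as they arise. To *test* an oblivious pair is to include its law in this sum. Thus $\Gamma$ and $\mathrm{str}(x)$ do not depend on the automaton. A tested pair has $\mathbb E\,\mathrm{err}^2\lesssim\epsilon$, and Property 1 applies to it with any random $z$ independent of the pair and $\kappa$. Including the law with weight $t$ divides these errors by $t$.

No error term in Property 3 involves both a left and a right vector. It is therefore enough that each side is oblivious on its own. We always test the pairs that occur when we apply Properties 2 and 3.

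**Definition 1.** *Let $P=(p_1,\dots,p_m)$ be an oblivious exchangeable tuple with $m\le2^{O(\lambda)}$ and $\mathbb E\sum_i\|p_i\|_1\lesssim w$. A* labelling *is a function $\phi$ on $\mathbb Z^n$ that may depend on $\kappa$ and on an auxiliary variable $Y$, where $P$ is independent of $(\kappa,Y)$. It is* sufficient *for $P$ if there is a random vector $z$, with $(Y,z)$ oblivious and $\mathbb E\|z\|_1\lesssim w$, such that for fresh independent copies $p'_1,\dots,p'_m$ of $p_1$,*
$$\Psi\Big(z+\sum_ip'_i\Big)\approx F\big(z,\phi(p'_1),\dots,\phi(p'_m)\big)$$
*for some function $F$.*

Here and below, functions may depend on $(\kappa,Y)$. The definition concerns independent pieces. The next lemma transfers it to the correlated tuple $P$. Write $\phi(P)$ for the tuple of labels, and put $J=\lceil\log(m^2/\epsilon)\rceil+3$.

**Lemma 4.** *Let $\phi$ be sufficient for $P$, and let $d=a-a'$ for fresh uniform $a,a'\in\{0,1\}^m$. There is a function $C$ such that*
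$$W_{J-1}(d\cdot P,0)\approx C(d,\phi(P))\approx W_{J-1}(0,d\cdot P).$$

*Proof.* Let $Q$ be a copy of $P$ that is conditionally independent of it given $\phi(P),\kappa,Y$. Each of $P$ and $Q$ is oblivious, although the pair need not be.

For $0\le\ell\le J-3$, take $2^\ell$ independent copies of $(P,Q)$. Assign each $i\in[m]$ independently to a uniformly random copy, and let $(P_\ell,Q_\ell)$ take its $i$-th entries from that copy. Define
$$F_\ell(a)=W_{J-2-\ell}\big(a\cdot P_\ell,\ (1-a)\cdot Q_\ell\big).$$
Let $u_\ell^2$ be the mean squared change in $F_\ell(a)$ when $a$ is resampled on a uniformly random subset of $[m]$.

At $\ell=J-3$, all indices use different copies except with probability $\epsilon$. Condition on this. The pieces selected by $a$ are then independent copies of $p_1$, jointly oblivious, and their labels do not depend on $a$. By Property 2 and sufficiency, $W_0(z+a\cdot P_\ell,(1-a)\cdot Q_\ell)$ is close to a vector that does not depend on $a$. Property 3 with $c=-z$ and $\tilde c=0$ gives $u_{J-3}^2\lesssim\epsilon$.

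To pass from $\ell+1$ to $\ell$, choose exactly half of the $K=2^{\ell+1}$ copies at random, and let $I$ be the set of indices assigned to them. A nonempty set $T\subseteq[m]$ that uses $t$ copies misses $I$ with probability at least $2^{-t}(1-t^2/K)$. It therefore meets $I$ with probability at most $(1+3/K)(1-2^{-|T|})$. By the Efron–Stein decomposition in $a$, resampling $a$ on $I$ changes $F_{\ell+1}$ by at most $(1+3/K)u_{\ell+1}^2$ in mean square.

Now reassign the indices outside $I$ independently to the chosen copies. The result is distributed as $(P_\ell,Q_\ell)$, and $I$ is a uniform subset independent of it. The reassignment adds the same vectors $c,\tilde c$ to the inputs before and after $a$ is resampled. The left vectors involve only copies of $P$, and the right vectors only copies of $Q$. So Property 3 gives
$$u_\ell\le(1+3\cdot2^{-\ell-1})^{1/2}\,u_{\ell+1}+\lambda^{O(1)}\sqrt\epsilon .$$
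The product of these factors is bounded, so $u_0^2\lesssim\epsilon$.

Resampling all of $a$ changes $F_0$ by at most $2u_0^2$ in mean square, so $F_0(a)\approx F_0(a')$. Property 3 with $c=-a'\cdot P$ and $\tilde c=-(1-a)\cdot Q$ now gives
$$W_{J-1}(d\cdot P,0)\approx W_{J-1}(0,d\cdot Q).$$
The two sides are conditionally independent given $d$ and the labels. Hence both are close to the conditional mean of the first, which we take as $C$. □

The coefficients $d$ have mean zero. To recover the input, we write it as a short sum of vectors with random signs.

**Lemma 5.** *Let an input be drawn from $\mathcal D$, with underlying vector $x$, and draw independent public coins. For $0\le h<H=O(\lambda)$, let $P^h$ be a tuple determined by the input and the coins, with a sufficient labelling $\phi_h$. Let $\sigma^h\in\{\pm1\}^m$ be determined by the coins, uniform, and independent of $P^h$. Suppose that, except with probability $\lesssim\epsilon$,*
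$$x=\sum_h\sigma^h\cdot P^h$$
*and all the $\phi_h(P^h)$ can be computed from a message, the coins, $\kappa$ and the auxiliary variables. Then from these data one can answer with error at most $\lambda^{O(1)}\sqrt\epsilon$ more than the automaton's average error on $\mathrm{str}(x)$.*

*Proof.* The decoder samples an input, with vector $x'$, from the posterior given its data. This input has law $\mathcal D$ and is independent of the coins, $\kappa$ and the auxiliary variables.

Split each $\sigma^h$ along a random subset of $[m]$ into two vectors, each distributed as $d$. Except with probability $\lesssim\epsilon$, this writes $x=\sum_{i\le2H}y_i$ and $x'=\sum_{i\le2H}y'_i$, and the two inputs have the same labels. By Lemma 4, $W_{J-1}(y_i,0)\approx W_{J-1}(0,y_i')$. Property 3 gives
$$W_J\Big(\sum_{l\ge i}y_l,\ \sum_{l<i}y'_l\Big)\approx W_J\Big(\sum_{l>i}y_l,\ \sum_{l\le i}y'_l\Big).$$
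Chaining these relations yields $W_J(x,0)\approx W_J(0,x')$. Apply Property 4. □

**Theorem 6.** *For every $\delta>0$ there is $L=\tilde O(wS)$ with the following property. Suppose an $S$-bit algorithm solves a problem on $X\subseteq\mathbb Z^n_{\ge0}$ with error $\delta_0$ on all strict streams of length at most $L$. Then $k$ players holding $x_1,\dots,x_k\in\mathbb Z^n$, with $\sum_i\|x_i\|_1\le w$ and $\sum_ix_i\in X$, can solve it with error $\delta_0+\delta$ by a public-coin simultaneous protocol in which each sends $O(S\log(kwS))$ bits.*

*Proof.* Fix a distribution $\mathcal D$ on the players' inputs and permute the players at random. Give each player an independent public *level*, which is at least $h$ with probability $2^{-h}$. Put $m=k$ and $H=\lceil\log(k/\epsilon)\rceil$.

Let $p_i^h=2^hx_i$ if the level of $i$ is at least $h$, and $p_i^h=0$ otherwise. Let $\sigma_i^h$ be $-1$, $+1$ or a fresh random sign according as the level is greater than, equal to or less than $h$. Then $\sigma^h$ is uniform and independent of $P^h$. Since
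$$2^\ell-\sum_{h<\ell}2^h=1, \tag{1}$$
we have $x=\sum_{h<H}\sigma^h\cdot P^h$ unless some level is at least $H$. That has probability at most $\epsilon$.

Test $(0,p_1^h)$ with weight $k$, at cost at most $w$. For independent copies $p_i'$, put $z_i=\sum_{l\ne i}p'_l$. By the Efron–Stein inequality and Property 1, the expected variance of $\Psi(\sum_ip_i')$ given all the $s(p'_i)$ is at most
$$\sum_i\mathbb E\|\Psi(p_i'+z_i)-M(s(p_i'),z_i)\|^2=O(\epsilon).$$
So $s$ is a sufficient labelling. Player $i$ sends $s(p_i^h)$ for all $h<H$, and Lemma 5 applies.

Choose $\epsilon=(\delta/\log(2kwS))^{C}$ for a large constant $C$, so that the added error is at most $\delta/2$. The expected length of $\mathrm{str}(x)$ is $\tilde O(wS)$. For a suitable $L=\tilde O(wS)$ it exceeds $L$ with probability at most $\delta/2$. Since the stream is independent of the automaton, the algorithm errs on it with probability at most $\delta_0+\delta/2$. Fixing all the randomness gives a deterministic protocol with error at most $\delta_0+\delta$ under $\mathcal D$. The minimax theorem completes the proof. □

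# 4 Reduction to Linear Sketches

We now construct sufficient labels that are sums over coordinates. The first tool is a linearity test, proved in Appendix B. Let $\mathbb S$ be the unit circle in $\mathbb C$. A *character* is a homomorphism $\mathbb Z^n\to\mathbb S$.

**Lemma 7.** *Let $b$ be a random integer vector with $\|b\|_1\le2^{O(\lambda)}$. There is a distribution $\Gamma_0$ on pairs, of cost $\lesssim\mathbb E\|b\|_1$, such that for every $\chi:\mathbb Z^n\to\mathbb S$ some character $\theta$ satisfies*
$$\mathbb E|\chi(b)-\theta(b)|^2\lesssim\epsilon+\mathbb E_{(y,c)\sim\Gamma_0}|\chi(y+c)-\chi(y)\chi(c)|^2 .$$

Let $\rho$ be an oblivious random vector with at most $w$ nonzero coordinates, $\|\rho\|_\infty\le2^{O(\lambda)}$ and $\mathbb E\|\rho\|_1\le w$. Assume that its signs are independent and uniform given $|\rho|$. Its *items* are its nonzero restrictions to single coordinates. Let $D,B,m$ be the least powers of two satisfying
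$$D\ge S^3/\epsilon^4,\qquad B\ge D^2/\epsilon,\qquad m\ge\frac{D^2}{\tau^2\epsilon^3},\qquad\text{where }\tau=\frac{\epsilon}{BS}.$$
Let $q$ be a sufficiently large polynomial in $wS/\epsilon$. Let $P$ split $\rho$ into $m$ pieces by assigning its items independently and uniformly.

Put $\ell_0=\log m$ and $\ell_1=\ell_0+\lceil\log(w^2/\epsilon)\rceil$. If $\rho$ is split at random into $2^\ell$ pieces, let $\mu_\ell$ be the law of the first piece $p$ and $\nu_\ell$ the law of the first two. Let $\nu'_\ell$ be the law of $(p,-p)$. Define
$$\Delta=\sum_{\ell=\ell_0}^{\ell_1}2^{\ell+1}(\nu_\ell+\nu'_\ell),\qquad n_0=|\Delta| .$$
This measure has cost $\lesssim w$. It is invariant under negation and under swapping the two entries.

A *site* is a vector $ap+a'p'$, where $(p,p')\sim\Delta/n_0$ and $a,a'$ are independent fair bits. Its law $\mu$ is symmetric, and satisfies $\mu(0)\ge1/4$ and $n_0\mu\ge2m\mu_{\ell_0}$. Let $z_1,\dots,z_{n_0}$ be independent sites.

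Put $N=\lceil S/\epsilon\rceil$ and $G=\lceil N/\epsilon\rceil$. Given a tuple $Y$ of $N$ vectors, define unit vectors $\xi_y$, indexed by $g\in\mathbb Z^N$, by
$$\xi_y(g)=G^{-N/2}\,\Psi(y+g\cdot Y)\,\mathbf 1[g\in[G]^N].$$

**Lemma 8.** *There are an oblivious $Y$ with $G\,\mathbb E\sum_i\|Y_i\|_1\lesssim w$, a homomorphism $\Theta:\mathbb Z^n\to\mathbb Z_q^{O(S)}$, and a unitary representation $\pi$ of $\mathbb Z^n$ that factors through $\Theta$, such that the function*
$$f(z_1,\dots,z_{n_0})=\pi(-y)\xi_y,\qquad y=\textstyle\sum_iz_i,$$
*satisfies $\mathbb E\sum_{|T|>D}\|f_T\|^2\lesssim\epsilon$.*

*Proof.* Let $b'$ be the sum of the first $n_0/D$ sites and $z$ the sum of the others. Let $b$ be a sum of $N$ independent copies of $b'$. Take $\Gamma_0$ from Lemma 7 for the equal mixture of $b$ and $b'$. Let $\Gamma_1$ be the equal mixture of the laws of
$$(y,c),\quad(c,0),\quad(y+c,0),\quad(b,0),\quad(b',0),\qquad\text{where }(y,c)\sim\Gamma_0.$$
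Draw $Y_1,\dots,Y_N$ independently from the first marginal of $\Gamma_1$. Each has expected norm $\lesssim Nw/D$, and $GN^2=O(D)$. This gives the bound on $Y$.

Write $X_y$ for $\xi_{z+y}$, regarded as a square-integrable function of $z$. Let $U_a$ be the unitary shift $(U_a\xi)(g)=\xi(g+a)$. For $a\in\{0,1\}^N$, the vectors $X_{y+a\cdot Y}$ and $U_aX_y$ differ only at the boundary of the box, and their squared distance is at most $2\epsilon$.

*Approximate characters.* Draw $(y,c)\sim\Gamma_1$ and a uniform $a\in\{0,1\}^N$. The vectors $Y_1,\dots,Y_N,y$ are exchangeable. By Lemma 1, the laws of $s(a\cdot Y+y)$ and $s(a\cdot Y)$ given $(Y,y)$ have expected squared Hellinger distance $O(\epsilon)$. So, except with probability $O(\epsilon)$, we can couple uniform $a,a'$ so that $s(a\cdot Y+y)=s(a'\cdot Y)$ with probability at least $1/2$.

For uniform $g\in[G]^N$, test all pairs with first entry $g\cdot Y$ or $c+g\cdot Y$ and second entry $a\cdot Y+y$, $a\cdot Y$ or $y$. Conditioning on the collision at most doubles the errors in Property 1. So it gives $X_{y+c+a\cdot Y}\approx X_{c+a'\cdot Y}$, and the same with $c$ omitted. With $d=a'-a$ we obtain
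$$X_{y+c}\approx U_dX_c,\qquad X_y\approx U_dX_0. \tag{2}$$

Property 1 also shows that $X_y$ is close to a function of $s(y)$. Choose $d(y)\in\{0,\pm1\}^N$ so that $U_{d(y)}X_0$ is nearest to the value of that function. Then $d(y)$ depends only on $s(y)$, and $X_y\approx U_{d(y)}X_0$ on the first marginal of $\Gamma_1$. Together with (2), this gives
$$U_{d(y+c)}X_0\approx U_{d(y)+d(c)}X_0\qquad\text{for }(y,c)\sim\Gamma_0.$$

The Fourier transform in $g$ turns $U_d$ into multiplication by $\omega^d$, for $\omega\in\mathbb S^N$. Draw $\omega$ with density $\|\widehat{X_0}(\omega)\|^2$ and put $\chi_\omega(y)=\omega^{d(y)}$. The last display says that $\chi_\omega(y+c)\approx\chi_\omega(y)\chi_\omega(c)$. Lemma 7 gives characters $\theta_\omega$ with $\chi_\omega(b)\approx\theta_\omega(b)$ and $\chi_\omega(b')\approx\theta_\omega(b')$.

*Bounding the rank.* We use the Riesz product proof of Chang's lemma [3]. The level sets of $s(b)$ of probability at least $2^{-S-1}$ carry half the mass. So on one of them, $E$, we still have $\chi_\omega(b)\approx\theta_\omega(b)$. As $\chi_\omega$ is constant on $E$, except with probability $\lesssim\epsilon$ the character $\theta_\omega$ lies in
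$$\Omega=\{\theta:|\mathbb E[\theta(b)\mid E]|\ge1/2\}.$$

Let $r_0=16(S+2)$. Greedily choose $\theta_1,\dots,\theta_r\in\Omega$ so that every nontrivial product with exponents in $\{0,\pm1\}$ has mean at most $3^{-r_0}$ in absolute value at $b$. Suppose $r$ reached $r_0$. For suitable phases $c_i$, the positive function $\prod_i(1+\frac14\mathrm{Re}\,c_i\theta_i(b))$ would have mean at most 2. By $\ln(1+t)\ge t-t^2$ and Jensen's inequality, its mean given $E$ would be at least $e^{r_0/16}>2^{S+2}$. This is impossible, so the process stops with $r<r_0$.

Thus each $\theta\in\Omega$ equals such a product times a character $\psi$ with $|\mathbb E\psi(b)|>3^{-r_0}$. Put $t=\mathbb E\psi(z_1)\in[-1/2,1]$. Since $|t|\le e^{-(1-t)/3}$, we get $(Nn_0/D)(1-t)=O(S)$. Hence
$$\mathbb E|\psi(b')-1|^2\le2(n_0/D)(1-t)=O(\epsilon).$$

Round every $\theta_i(e_j)$ to a $q$-th root of unity, and let $\Theta$ record the rounded characters. For each $\omega$, let $\theta'_\omega$ be their product with exponents in $\{0,\pm1\}$ that best approximates $\chi_\omega$ at $b'$. Then $\theta'_\omega(b')\approx\chi_\omega(b')$. Let $\pi(y)$ multiply the Fourier transform by $\theta'_\omega(y)$.

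We obtain $X_{b'}\approx\pi(b')X_0$, which says that $f$ is close to a function of $z$ alone. So the components $f_T$ that meet the first $n_0/D$ sites have total weight $\lesssim\epsilon$. The function $f$ is symmetric, and a random set of more than $D$ sites meets these sites with probability at least $1-1/e$. The lemma follows. □

Let $s^*(y)=(s(y),\Theta(y))$. It has $S'\lesssim S$ bits.

**Lemma 9.** *There are a Hilbert-valued function $v$ on the support of $\mu$, with $v(0)=0$ and $\|v\|\le2$, and a set of* heavy *vectors closed under negation, with the following properties. Write $\partial(p,p')=v(p+p')-v(p)-v(p')$.*

1. *$\Delta\{(p,p'):p\text{ is heavy}\}=O(D/\tau)$, and $\ \mathbb E\int\|\partial(p,p')\|^2\,\mathbf 1[p,p'\text{ not both heavy}]\,d\Delta\lesssim\epsilon$.*
2. *For $p\sim\mu_{\ell_0}$, the mean squared distance from $v(p)$ to some set of $2^{S'}$* centers*, each of norm at most 2, is $\lesssim\epsilon/m$.*
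3. *A labelling is sufficient for $P$ if, for $p\sim\mu_{\ell_0}$, it determines $\Theta(p)$ exactly and $v(p)$ up to mean squared error $\lesssim\epsilon/m$.*

*Proof.* Let $I$ consist of the first $n_0/B$ sites. Let $\Pi$ project onto the Efron–Stein components that contain at most $D$ sites outside $I$. Define
$$\bar v(p)=\Pi\,\mathbb E[f\mid z_1=p,\ (z_i)_{i\notin I}],\qquad v(p)=\bar v(p)-\bar v(0),$$
regarded as square-integrable functions of the sites outside $I$. By symmetry, $n_0\mathrm{Var}\,\bar v(z_1)\le D+1$. Since $\mu(0)\ge1/4$, it follows that $n_0\mathbb E\|v(z_1)\|^2=O(D)$. Therefore $\int\|\partial\|^2d\Delta=O(D)$.

A random set $T$ of $t$ sites contains in expectation at most $\binom t2/B^2$ pairs from $I$. So the event that $|T\cap I|\ge2$ and $|T\setminus I|\le D$ has probability $O(D^2/B^2)$. This is immediate for $t\le2D+4$, and for larger $t$ the event forces $|T\cap I|\ge t/2$. Thus, up to mean squared error $O(\epsilon/B)$,
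$$\Pi f=\text{constant}+\sum_{i\in I}v(z_i). \tag{3}$$

*Part 1.* Write $z_i=a_ip_i+a_i'p_i'$. Put $c=\sum_{i\in I}a_ip_i$ and $y=\sum_{i\in I}a'_ip'_i$. Test $(y,c)$ with weight $B$, at cost $\lesssim w$. By Property 1 of Theorem 3, the right side of (3) is within mean squared error $O(\epsilon/B)$ of a function of $s^*(c)$ and $y$.

The Walsh coefficient of $a_i'$ in (3) is $\pm\frac12(v(p'_i)+a_i\partial(p_i,p_i'))$. That of the approximating function depends only on $s^*(c)$ and the pairs $(p_l,p_l')$. Bessel's inequality gives
$$\sum_{i\in I}\mathbb E\Big[\|\partial(p_i,p'_i)\|^2\,\mathrm{Var}\big(a_i\mid s^*(c),(p_l,p'_l)_l\big)\Big]=O(\epsilon/B).$$
The variance does not depend on the $p'_l$. Write it as $\frac14-\beta_i$. Pinsker's inequality and the chain rule give $\sum_i\mathbb E\beta_i=O(S')$.

Let $\iota(p)$ be the mean of $\|\partial(p,p')\|^2$ given $p$, under $\Delta/n_0$. Average over the $p'_l$ and keep only the terms with $\iota(p_i)\le\tau$. This gives
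$$\mathbb E\int\iota(p)\,\mathbf 1[\iota(p)\le\tau]\,d\Delta=O(\epsilon+B\tau S')\lesssim\epsilon .$$
Call $p$ heavy if $\iota(p)>\tau$ or $\iota(-p)>\tau$. Part 1 follows from Markov's inequality and the symmetries of $\Delta$.

*Part 2.* Test $(0,p)$ with weight $m$, for $p\sim\mu_{\ell_0}$. Property 1 of Theorem 3 shows that $v(p)$ is within mean squared error $O(\epsilon/m)$ of a function of $s^*(p)$.

*Part 3.* Since $n_0\mu\ge2m\mu_{\ell_0}$, we can flag each site with probability $2m/n_0$ so that a flagged site has law $\mu_{\ell_0}$. Reveal the flags, the labels of flagged sites, and the values of unflagged sites. The sites remain independent.

Let $f^{\le D}=\sum_{|T|\le D}f_T$. Its components that contain site 1 and another site of $I$ have total weight at most $D^2/(n_0B)$. Its other components containing site 1 form a projection of $\bar v(z_1)-\mathbb E\bar v$. By the Efron–Stein inequality, the expected conditional variance of $f^{\le D}$ is $\lesssim2m\cdot\epsilon/m+D^2/B\lesssim\epsilon$. By Lemma 8, the same holds for $f$. It also holds for $\xi_{\sum z_i}$, because the revealed data determine $\pi(\sum z_i)$.

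Condition on there being at least $m$ flagged sites, which has probability at least $1/2$. Reveal the values of all sites except the first $m$ flagged ones. These $m$ are independent copies of $p_1$. Definition 1 now holds with $z$ equal to the sum of the other sites plus $g\cdot Y$, for uniform $g\in[G]^N$. □

**Lemma 10.** *There are a map $A$ from items to $\mathbb Z_q^r$, with $r\lesssim S$, and a set of* bad *vectors, such that $P$ contains a bad piece with probability $\lesssim\epsilon$ and the following labelling is sufficient for $P$. A bad piece is its own label. Any other piece has label $\sum_uA(u)$, summed over its items $u$.*

*Proof.* Given $p\sim\mu_{\ell_0}$, build a binary tree by splitting each node's items at random between its children, down to level $\ell_1$. Call the tree *tidy* if no leaf holds two items and all heavy nodes lie on one path from the root. Call $p$ bad if its tree is tidy with probability less than $1/2$.

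*Bad pieces are rare.* Given $\rho$, let $R$ be the expected number of heavy nodes in the $m$ trees of $P$. By Lemma 9, $\mathbb ER=O(D/\tau)$. So $R\le R_0:=D/(\tau\epsilon)$ except with probability $O(\epsilon)$. Fix such a $\rho$.

Consider two nodes, neither above the other, that receive each item with probabilities $\beta$ and $\beta'$. They are heavy with probabilities at most $\beta R_0$ and $\beta'R_0$. For one item, the two membership indicators have correlation at most $2\sqrt{\beta\beta'}$ in absolute value. Maximal correlation tensorizes [18], so the same bound holds for arbitrary functions of the two nodes. Hence both are heavy with probability at most $\beta\beta'(R_0^2+2R_0)$.

Within one tree, the probabilities $\beta$ on each level sum to $1/m$. Summing over pairs of nodes and over trees, the expected number of untidy trees is $\lesssim R_0^2/m+w^22^{-\ell_1}\lesssim\epsilon$. The expected number of bad pieces is at most twice this.

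*Additivity.* Let $v^\pm(p)=\frac12(v(p)\pm v(-p))$ and $v^*(p)=v^+(p)\mathbf 1[p\text{ heavy}]$. Define
$$\gamma(p)=\sum_{u\text{ item of }p}\big(v^-(u)+v^*(u)\big).$$
We claim that
$$\mathbb E\big[\|v(p)-\gamma(p)\|^2\,\mathbf 1[p\text{ not bad}]\big]\lesssim\epsilon/m. \tag{4}$$
It suffices to prove this with the indicator that the tree is tidy, losing a factor of 2.

At an internal node with children $y,y'$, define
$$\partial^\pm=\tfrac12\big(\partial(y,y')\pm\partial(-y,-y')\big)\,\mathbf 1[y,y'\text{ not both heavy}].$$
Note that $\partial(y,-y)=-2v^+(y)$. So by Part 1 of Lemma 9, the expected sum over the tree of $\|\partial^+\|^2$, $\|\partial^-\|^2$ and $\|v^+-v^*\|^2$ is $\lesssim\epsilon/m$.

In a tidy tree, $v^-(p)-\sum_uv^-(u)$ is the sum of all the $\partial^-$. Given the unsigned tree, the $\partial^-$ on one level are independent. They have mean zero because they are odd in the signs. Their mean squares therefore add on each level, and there are $O(\lambda)$ levels.

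Similarly, $v^*(p)-\sum_uv^*(u)$ is a sum of terms $v^*(y+y')-v^*(y)-v^*(y')$. In a tidy tree, only $O(\lambda)$ nodes along one path contribute. Each contributes $\partial^+$ together with three values of $\pm(v^+-v^*)$. Cauchy–Schwarz now proves (4).

*Dimension reduction.* Let $\Xi$ be a normalized Gaussian map to $\mathbb R^{O(S'+\lambda)}$. For each $p$, with probability at least $1-\epsilon/m$, it preserves within a factor 2 the norm of $\gamma(p)$ and its distances to all centers [12]. Define
$$A(u)=\big(\Theta(u),\ \lfloor\sqrt q\,\Xi\gamma(u)\rfloor\bmod q\big).$$
We have $\|\gamma(p)\|\le4w$, and $q$ is large. So on this event $\sum_uA(u)$ determines $\Xi\gamma(p)$ to within $\sqrt{\epsilon/m}$. Choose the center whose image is nearest. By (4) and Part 2 of Lemma 9, it estimates $v(p)$ with mean squared error $\lesssim\epsilon/m$ on pieces that are not bad. Fix $\Xi$ by averaging and apply Part 3. □

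Lemmas 5 and 10 together give the main result.

**Theorem 11.** *For every $\delta>0$ there is $L=\tilde O(wS)$ with the following property. Let $X\subseteq\{0,1\}^n$ consist of vectors with at most $w$ ones. Suppose an $S$-bit algorithm solves a problem on $X$ with error $\delta_0$ on all strict streams of length at most $L$. Then the problem has a linear sketch of $\tilde O(S^{21})$ bits with error $\delta_0+\delta$.*

*Proof.* Fix a distribution $\mathcal D$ on $X$. Give each coordinate a public level as in Theorem 6, and put $H=\lceil\log(w/\epsilon)\rceil$. For $h<H$, let $\rho^h_j$ be $-2^hx_j$, $2^hx_j$ or $0$ according as the level of $j$ is greater than, equal to or less than $h$. Each $\rho^h$ satisfies the assumptions on $\rho$. By (1), $x=\sum_h\rho^h$ except with probability $\epsilon$.

For each $h$, hash the coordinates independently into $m$ buckets and draw uniform signs $\sigma^h$. Let $p_i^h$ be $\sigma_i^h$ times the restriction of $\rho^h$ to bucket $i$. Then $\rho^h=\sigma^h\cdot P^h$. Since $\rho^h$ has uniform signs, $P^h$ is independent of $\sigma^h$ and has the law required by Lemma 10.

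The message consists of the sums $\sum_uA(u)$ for all $h$ and all buckets. Because $x_j\in\{0,1\}$, coordinate $j$ contributes $x_j$ times a vector that does not depend on the input. So the message is a linear function of $x$ over $\mathbb Z_q$. It gives all the labels unless some piece is bad, and Lemma 5 applies.

Choose $\epsilon$ and $L$ as in Theorem 6 and apply the minimax theorem. The size is $Hmr\log q$, where $m=\tilde O(S^{20})$ and $r=\tilde O(S)$. □

# A Proof of Theorem 3

**The stream.** A *block* is a vector $y$, presented by $\|y\|_1$ unit updates in a fixed order. Let $K=\lceil|\Gamma|S/\epsilon\rceil$. We use the blocks
$$O,\quad L_J,\dots,L_1,\quad T_1,\dots,T_{K+1},\quad L_0,\quad R_0,R_1,\dots,R_J,$$
in this order. They are filled from independent *pools*. A pool has $K+1$ places, one of which is vacant. Every other place holds an independent pair $(y,c)\sim\Gamma/|\Gamma|$ and an independent fair bit. These are added to the blocks as follows.

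| Pool | $y$ goes to | $c$ if the bit is 0 | $c$ if the bit is 1 |
|---|---|---|---|
| slot (place $i$) | $L_0$ | $L_0$ | $T_i$ |
| cross | $L_0$ | $L_0$ | $R_0$ |
| left $j$, $1\le j\le J$ | $L_0$ | $L_0$ | $L_j$ |
| right $j$, $1\le j\le J$ | $R_0$ | $R_0$ | $R_j$ |
| mask $j$, $0\le j\le J$ | nowhere | nowhere | $L_j$ |

Each of these elements also adds the *offset* $|y|+|c|$ to $O$. One further pool, the *pad*, adds $|y|+|c|$ to $O$ when the bit is 1 and does nothing otherwise. The vacant place $t$ of the slot pool is uniformly random.

To form $\mathrm{str}(x)$, add $x$ to $L_0$ and append a block that subtracts everything the pools contributed. The offsets make the stream strict. There are $O(J)$ pools, which gives the expected length.

**Views.** Let $o$ be the state after $O$. Let $\kappa$ consist of $t$ and the state entering $T_t$, and let $s(c)$ be the state reached from that state by the block $c$. The *view at depth $j$* consists of:

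- all the pairs in all the pools, together with $o$ and $\kappa$;
- the slot bits before $t$, and all mask bits;
- the bits of the left and right pools of index greater than $j$;
- the state leaving $R_j$.

Let $W_j(y,\tilde y)$ be the square root of its law given $\kappa$, when $y$ is added to $L_0$ and $\tilde y$ to $R_0$. These additions do not affect the law of $\kappa$.

**Moving one vector.** Choose a pool other than the pad and the slot pool. Fill its vacancy with $(y,c)$ and a bit $b$, *without* an offset. Let $U$ consist of the original pairs, $o$, $\kappa$, any of the bits of the other non-pad pools, and the states at $O(1)$ further block boundaries. If $\mu^b$ is the law of $U$, then
$$\int\big\|\sqrt{\mu^0}-\sqrt{\mu^1}\big\|^2\,d\Gamma(y,c)=O(\epsilon). \tag{5}$$

To see this, first include the offset. The $K+1$ elements of the pool are then exchangeable, and $o$ does not depend on their bits. Lemma 1 bounds the integral by $O(|\Gamma|S/K)=O(\epsilon)$. Next, the offset influences $U$ only through the joint law of the pairs and $o$. Including or omitting it amounts to filling the vacancy of the pad with bit 1 or bit 0. A second application of Lemma 1 bounds this change by $O(\epsilon)$, which proves (5).

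**Property 1.** Apply the same argument to the slot pool, with $z$ added to $L_0$ and $U$ the view at depth 0. Here we use the second form of Lemma 1, averaged over $t$. The state entering $T_t$ is determined by $o$, the pairs and the visible bits, so $Z$ is just the state leaving $R_0$. When $b=0$, the view gives $\Psi(y+c+z)$. When $b=1$, its law given $\kappa$ depends only on $s(c)$ and $y+z$. This defines $M$.

**The error function.** Below we use (5) for $O(J)$ choices of a pool and $U$. For each choice, restrict both laws to a given value of $\kappa$, and divide them by its probability in the unmodified stream. Let $\mathrm{err}(y,c)$ be twice the largest of the resulting Hellinger distances. Then $\mathbb E_\kappa\int\mathrm{err}^2d\Gamma=O(J\epsilon)$. All laws below are restricted and scaled in this way, and all kernels preserve $\kappa$.

**Property 2.** This is (5) for the cross pool and the view at depth 0.

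**Property 3.** Let $E(c;y,\tilde y;\tilde c)$ be the law of the view at depth $j$ when these four vectors are added to $L_j,L_0,R_0,R_j$ respectively. We make three comparisons.

*(i) A kernel depending only on $c,\tilde c$ takes the view defining $W_{j-1}(y,\tilde y)$ to within $\mathrm{err}(0,c)$ of $E(c;y,\tilde y;\tilde c)$.*

Obtain $U$ from the view at depth $j-1$ by deleting the bits of mask $j$ and the final state, and adding the state leaving $L_j$. When $c$ is absent, that state can be computed from the view. By (5) for mask $j$, adding $c$ to $L_j$ changes the law of $U$ by at most $\mathrm{err}(0,c)$.

The vector $c$ and the bits of mask $j$ affect later blocks only through the state leaving $L_j$. So, given $U$, the state leaving $R_{j-1}$ is independent of those bits and has the same law with or without $c$. The kernel resamples the bits of mask $j$ from their law given $U$ in the experiment with $c$. It then runs $R_j$ with $\tilde c$ added, and discards what is not visible at depth $j$.

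*(ii) $E(c;y,\tilde y;\tilde c)$ is within $\mathrm{err}(y,c)$ of $E(0;y+c,\tilde y;\tilde c)$.*

Use (5) for left pool $j$, with $U$ containing all other non-pad bits and the state leaving $L_0$. The view is a function of $U,\tilde y,\tilde c$.

*(iii) $E(0;y,\tilde y;\tilde c)$ is within $\mathrm{err}(0,y)+\mathrm{err}(\tilde y,\tilde c)$ of $E(0;y,\tilde y+\tilde c;0)$.*

Let $U$ contain the state leaving $L_0$ and all non-pad bits except those of mask 0 and right pool $j$. Let $\mu_y$ be its law, which is the same in the two experiments. Let $h(U)\le2$ be the squared Hellinger distance between the two laws of the state leaving $R_j$ given $U$. This does not depend on $y$.

Given $U$, the bits of mask 0 are independent of that state and have the same law in both experiments. So the distance in question is at most
$$\big\|\sqrt{\mu_yh}\big\|\le\big\|\sqrt{\mu_0h}\big\|+\sqrt2\,\big\|\sqrt{\mu_y}-\sqrt{\mu_0}\big\|.$$
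The two terms are controlled by (5), for right pool $j$ and for mask 0 respectively.

Apply (i), (ii) and (iii) to each of $(y_1,\tilde y_1)$ and $(y_2,\tilde y_2)$, with $y_i+c$ in place of $y$ in (iii). The kernel is the same for both and does not increase their distance. This proves Property 3.

**Property 4.** Given the pairs and $o$, the pad bits are independent of the rest of the run. Hence from a view at depth $J$ we can sample them, compute the total contribution of the pools, and run the final block. This kernel turns the view defining $W_J(x,0)$ into the answer on $\mathrm{str}(x)$. The decoder applies it to a sample of the view defining $W_J(0,x')$. □

# B Proof of Lemma 7

Split $b$ into $\|b\|_1$ signed unit vectors and add them along a balanced binary tree. List the pair of children of each internal node. For each leaf $u$, also list $(u,-u)$ and $(0,0)$. Choose $H=O(\lambda)$ with $\|b\|_12^{-H}\le\epsilon$ always.

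For each listed pair $(p,p')$ and each $0\le h\le H$, put mass $2^{-h}$ on $(2^hp,2^hp')$. Put the same mass on $(2^hy,2^hy)$ for each $y\in\{p,p',p+p'\}$. Let $\Upsilon$ be the expectation of this measure over $b$. Its cost is $\lesssim\mathbb E\|b\|_1$.

Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the images of $\Upsilon$ under the first entry, the second entry and their sum. Let $\Lambda_4$ be the law of $b$, and put $\Lambda=\sum_i\Lambda_i$. A *$\Lambda$-sum* is the sum of a Poisson multiset of intensity $\Lambda$. Define $\Gamma_0$ as the equal mixture of seven laws:

- two independent $(\Lambda/2)$-sums;
- a $\Lambda_i$-sum and an independent $(\Lambda-\Lambda_i)$-sum, for each $i\le4$;
- an $\Upsilon$-sum, which is a pair;
- the pair $(0,0)$.

Let $\eta=\mathbb E_{\Gamma_0}|\chi(y+c)-\chi(y)\chi(c)|^2$. We may assume that $\eta$ is below a small constant. Call an $\mathbb S$-valued variable $Z$ *nearly constant* if it has mean squared distance $O(\eta)$ from a point of $\mathbb S$. Equivalently, $|\mathbb EZ|\ge1-O(\eta)$.

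**A product approximation.** We first find $\psi:\mathrm{supp}\,\Lambda\to\mathbb S$ such that, for a Poisson multiset $\mathcal Y$ of intensity $\Lambda$,
$$Z(\mathcal Y)=\chi\Big(\sum_{p\in\mathcal Y}p\Big)\prod_{p\in\mathcal Y}\overline{\psi(p)}$$
is nearly constant.

Take $k$ independent cells, each containing $p$ with probability $\Lambda(p)/k$ and otherwise empty. As $k\to\infty$, their contents converge to $\mathcal Y$ in total variation. Let $f$ be $\chi$ of their sum. By the first test, across a random partition of the cells into two sets, $f$ is within mean squared error $O(\eta)+o(1)$ of a product of two $\mathbb S$-valued functions, one of each set. Theorem 2 therefore approximates $f$ by a product $\prod_if_i$ over all cells.

Replacing each $f_i$ by its phase at most doubles the pointwise error. After extracting a constant, we may assume $f_i=1$ on an empty cell. Now condition on the multiset of contents. This leaves $f$ unchanged and turns the product into $\prod_p\bar f(p)+o(1)$, where $\bar f$ is the average of the $f_i$. Let $\psi$ be the phase of $\bar f$, and pass to a convergent subsequence in $k$.

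**Approximate relations.** By the second family of tests, the product of the independent variables $Z$ for intensities $\Lambda_i$ and $\Lambda-\Lambda_i$ is nearly constant. Hence $Z$ is nearly constant for each $\Lambda_i$.

Put $F(p,p')=\psi(p+p')\overline{\psi(p)\psi(p')}$. The third test now shows that the product of $F$ over a Poisson multiset of intensity $\Upsilon$ is nearly constant. The mean of this product has absolute value $\exp(-\frac12\int|1-F|^2d\Upsilon)$. Thus
$$\int|\psi(p+p')-\psi(p)\psi(p')|^2\,d\Upsilon=O(\eta). \tag{6}$$

The last test gives $|\chi(0)-1|^2=O(\eta)$, which also settles the case $b=0$. A multiset of intensity $\Lambda_4$ is empty with probability $1/e$, and is a single copy of $b$ with probability $1/e$. Hence $\mathbb E|\chi(b)-\psi(b)|^2=O(\eta)$.

**Correction.** Identify $\mathbb S$ with $\mathbb R/\mathbb Z$, and write $\|t\|$ for the distance to 0. For each vector $y$ in the list, let $\delta_h(y)\in(-\frac12,\frac12]$ represent $\psi(2^{h+1}y)-2\psi(2^hy)$. Following Hyers [9], put
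$$\psi^*(y)=\psi(y)+\sum_{h<H}2^{-h-1}\delta_h(y).$$
Modulo 1, we have $2^h\psi^*(y)-\psi(2^hy)=\sum_{h\le i<H}2^{h-i-1}\delta_i(y)$. By convexity,
$$\sum_{h\le H}2^{-h}\|2^h\psi^*(y)-\psi(2^hy)\|^2\le H\sum_{i<H}2^{-i}\delta_i(y)^2 . \tag{7}$$

For a listed pair, let $t=\psi^*(p+p')-\psi^*(p)-\psi^*(p')$. By (6) and (7), the expected sum over the list of $\sum_{h\le H}2^{-h}\|2^ht\|^2$ is $O(H\eta)$. Every $t\in\mathbb R/\mathbb Z$ satisfies
$$\|t\|\le2^{-H}+4\sum_{h\le H}2^{-h}\|2^ht\|^2 .$$
Indeed, if $\|t\|>2^{-H}$, then some $h\le H$ has $2^h\|t\|\in[\frac14,\frac12]$. So the expected sum of $\|t\|$ over the list is $O(H\eta+\epsilon)$.

Define the character $\theta$ by $\theta(e_j)=\psi^*(e_j)$, or 0 if this is undefined. Telescoping along the tree, $\|\psi^*(b)-\theta(b)\|$ is at most that sum. The pairs $(u,-u)$ and $(0,0)$ account for the negative leaves. Finally, (6) and (7) give $\mathbb E[\|\psi^*(b)-\psi(b)\|^2\,\mathbf 1[b\ne0]]=O(H\eta)$. The lemma follows. □

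# C A Matching Separation

The problem below adapts the triangle problems of [13, 14], and the algorithm follows the last-edge idea of [14]. We place the input inside a locally sparse graph. This lowers the dependence on $\alpha$ from quadratic to linear.

**Theorem 12.** *For every large $N$ there is a problem on sets of size $w=3N$, in a universe of size $O(N^2)$, with these properties.*

1. *For $1\le\alpha\le N^{1/50}$, an $O(\alpha\log N)$-bit algorithm solves it with error $1/10$ on all strict streams of length at most $\alpha w$.*
2. *Every three-player simultaneous protocol with error $1/2$ has a message of $\Omega(N^{1/6})$ bits. The same bound holds for the size of a linear sketch.*

*Proof.* Choose $A_1,A_2,A_3\subseteq\mathbb Z_N$ by including each element independently with probability $\beta=N^{-1/6}$. With probability $1-o(1)$, each has size at most $2\beta N$. By Chebyshev's inequality, there are also at least $\beta^3N^2/2$ zero-sum triples in $A_1\times A_2\times A_3$.

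*Local sparsity.* We claim that the following holds with probability $1-o(1)$, for a large constant $d$ and every ordering of the three sets. Any $U_1\subseteq A_1$ and $U_2\subseteq A_2$ of total size $u\le N^{1/25}$ span at most $du$ pairs $(a,a')$ with $-a-a'\in A_3$.

If not, pass to subsets in which every element lies in at least $d$ such pairs. Keep $d$ pairs at each element, and let $U_3$ be the set of their values $-a-a'$. Put $t=|U_1|+|U_2|+|U_3|=O(N^{1/25})$. Each element of $U_1$ or $U_2$ lies in $d$ zero-sum triples that are otherwise disjoint.

Mark each of the $t$ elements with probability $1/40$. Then also mark each element of $U_1$ or $U_2$ that has no triple whose other two members are marked. For large $d$, some outcome marks at most $t/20$ elements. Every other element is obtained, in a suitable order, as minus the sum of two earlier ones. So there are at most $(6t^2)^tN^{t/20}$ such configurations. Each occurs with probability $N^{-t/6}$, and the sum over $t$ is $o(1)$. Fix sets with all these properties.

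*The problem.* Take three copies $V_1,V_2,V_3$ of $\mathbb Z_N$. Join $v\in V_i$ to $v+a\in V_{i+1}$ for each $a\in A_i$, with indices modulo 3. An element of the universe is an edge together with one of eight colors. An input is given by a zero-sum triple $(a_1,a_2,a_3)\in A_1\times A_2\times A_3$. It contains each edge of difference $a_i$ from $V_i$ to $V_{i+1}$, in one color. These edges form $N$ disjoint triangles. The task is to output one of them with its three colors.

*Upper bound.* Pick a uniformly random vertex $v$. Store the set $U$ of vertices that have appeared in an update together with $v$, and give up if $|U|>12\alpha$. The expected number of updates at $v$ is at most $2\alpha$, so we give up with probability at most $1/6$.

For each colored edge inside $U\cup\{v\}$, keep a counter from the time both ends are present, ignoring decrements at zero. By local sparsity there are $O(\alpha)$ counters. Since the stream is strict, a counter never exceeds the true multiplicity. It is exact from any time at which it is active and that multiplicity is zero.

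For each colored edge of a final triangle, consider the last time its multiplicity rises from zero. If $v$ is opposite the edge for which this time is latest, all three counters are correct at the end. A third of the vertices have this property. So with probability at least $1/6$ we find a triangle with positive counters, and any such triangle is a valid answer. A constant number of repetitions proves Part 1.

*Lower bound.* Choose the triple and the colors uniformly, and give player $i$ the edges from $V_i$ to $V_{i+1}$. Fix a deterministic protocol with $C\ge1$ bits per message, and reveal the triple to the referee. Call an edge of player $i$ *exposed* if one color has probability greater than $1/4$ given $a_i$ and the message. An exposed color has lost $\Omega(1)$ entropy. So for each $a_i$ the expected number of exposed edges is $O(C)$.

Let $f_i(e)$ be the probability that $e$ is exposed given that it is present, and put $f_i=0$ on non-edges. Then $\sum_ef_i(e)^2=O(C\beta N)$. The players' colors are independent, so by Cauchy–Schwarz the expected number of fully exposed triangles is at most
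$$\frac{2}{\beta^3N^2}\sum_{v_1,v_2,v_3}f_1(v_1,v_2)f_2(v_2,v_3)f_3(v_3,v_1)\le\frac{2\prod_i\|f_i\|_2}{\beta^3N^2}=O(C^{3/2}N^{-1/4}).$$
If no triangle is fully exposed, the referee succeeds with probability at most $1/4$. Hence $C=\Omega(N^{1/6})$. A linear sketch gives such a protocol, since the referee can add the three sketches. □

Together with Theorem 6, this shows that the problem has space complexity $\tilde\Theta(\alpha)$ on strict streams of length $\alpha w$, throughout the range $1\le\alpha\le N^{1/50}$.
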